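\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Matching Entire Path Laws with Deterministic Flows:\\ The Price of Determinism in Ensemble Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deterministic flow learned by first-order trajectory matching reproduces the time marginals and mean currents of a stochastic system, but it loses hitting times, temporal correlations, and transition laws. We show that determinism does not force this loss, and we determine the cost of avoiding it. For every sufficiently regular additive-noise diffusion in dimension $d\ge2$ and every large $L$, we construct an $L$-Lipschitz velocity field on the same state space whose flow has exactly the time marginals of the diffusion. Its path law is within Wasserstein distance $CL^{-1/2}(\log L)^{5/2}$ of the true one in the uniform norm. The initial state is the only source of randomness, and there are no latent variables. No $L$-Lipschitz field achieves an error below $cL^{-1/2}(\log L)^{1/2}$, and in dimension one the error does not tend to zero. The main step shows that an oscillating shear that stretches by a factor $K$ is exactly the end map of a density-preserving flow with Lipschitz constant $O(\log^3K)$.
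\end{abstract}

\section{Introduction}

\paragraph{Overview: What can a deterministic surrogate predict?}
A deterministic surrogate replaces a stochastic differential equation (SDE) by an ordinary differential equation (ODE) on the same state space. An ensemble is generated by sampling initial states and integrating. We ask how much of the law of the stochastic trajectories such a model can retain, and how regular its velocity field can be if it retains all of it.

\paragraph{First-order trajectory matching and its tradeoff}
Jha, Schorlepp, Geissler, Berman, and Peherstorfer \cite{ftm} introduced first-order trajectory matching (FTM), which learns the probability current velocity \cite{nelson} from sample paths; see also \cite{fmftm}. Its flow has the correct marginals and the correct mean fluxes. They identify the loss of hitting-time distributions and temporal correlations as the central tradeoff of using a deterministic model. They also point out a gauge freedom: one may add to the velocity any field that preserves the density. FTM fixes the gauge by matching currents exactly. This leaves open whether another gauge can match the statistics that FTM gives up.

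\paragraph{The Lipschitz constant as the cost}
An ODE with a Lipschitz velocity cannot have exactly the law of a diffusion, so the question is quantitative. We measure cost by the spatial Lipschitz constant $L$. This constant governs the inference bounds of \cite{ftm}, and $1/L$ is the time scale on which nearby trajectories can separate.

\paragraph{Our approach: Noise as a gauge term}
In each time step of length $\eps^2$, we add to the FTM flow a sinusoidal shear of amplitude about $\eps$ and wavelength $\ell\ll\eps$. The displacement of a particle depends on its phase in the shear, and each shear stretches the ensemble enough to randomize the phase in the next one. A small correction makes the shear preserve the density. It also produces exactly the drift by which the current velocity differs from the drift of the SDE.

The Lipschitz constant of this field exceeds the optimal order $\eps^{-2}$ by the large factor $K=\eps/\ell$. We therefore move the particles to the same endpoints along different routes. The thin layers of the shear are unstacked into small squares, stirred there, and stacked again. This replaces the factor $K$ by $\log^3K$.

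\paragraph{Literature review}
\textbf{\emph{Mimicking and probability flows}}
Mimicking theorems match the marginals of an It\^o process, or of certain functionals of it, by another SDE \cite{gyongy,brunick}. Probability-flow ODEs do so deterministically \cite{song,cont}, and Cont \cite{cont} stresses that their conditional laws are singular to those of the diffusion. Recent work on closures argues that stochasticity is essential for ensemble forecasts \cite{brolly,freitas}. Those works concern particular models and training objectives, whereas we optimize over all velocity fields.

\textbf{\emph{Diffusion from deterministic chaos}}
Chaotic systems can be statistically close to random ones \cite{ornstein,gaspard}. Deterministic homogenization obtains SDEs as limits of ODEs \cite{melbourne,kelly}, also with rates \cite{antoniou}. It adds fast variables to the state and matches marginals only in the limit. Closest to the first half of our proof is the diffusion limit for the standard map with a large coefficient due to Blumenthal, De Simoi, and Zhang \cite{bdz}. Like them, we justify the random-phase picture of Chirikov \cite{chirikov} with the standard pairs of Dolgopyat \cite{dolgopyat}. Alternating sine shears are a classical mixing model \cite{pierrehumbert}.

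\textbf{\emph{Incompressible flows}}
Shnirelman \cite{shnirelman} approximated generalized incompressible flows by smooth ones; see also \cite{brenier}. These theorems are the qualitative predecessors of ours. Small-scale transport noise yields the heat equation with rates \cite{galeati,fgl}, but there the velocity is itself random and white in time. To our knowledge, the optimal relation between the Lipschitz constant of one deterministic field and the error in its path law has not been determined before. Our rerouting uses Hamiltonian fragmentation \cite{banyaga}, the conjugation idea behind distortion in diffeomorphism groups \cite{calegari}, and a self-similar construction of the kind used in optimal mixing \cite{acm}.

\paragraph{Contributions}
(a) We construct deterministic surrogates with exact marginals whose entire path law converges at rate $L^{-1/2}$, up to logarithms, in every dimension $d\ge2$.

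(b) We prove that the exponent $1/2$ and the restriction $d\ge2$ are sharp.

(c) We show that the same field retains the mean currents up to $O(L^{-1}\log^6L)$ and gives forecasts from any slightly blurred initial law.

\section{Setup, preliminaries, and problem formulation}

\paragraph{Setup}
We consider the additive-noise SDE
\begin{equation}\label{sde}
\dd X(t)=b(t,X(t))\,\dd t+A(t)\,\dd W(t),\qquad t\in[0,T],
\end{equation}
on $\R^d$, where $W$ is an $m$-dimensional Wiener process. The matrix $\Sigma=AA^\top$ may be degenerate. Let $\rho(t)$ be the density of $X(t)$ when $X(0)\sim\rho(0)$. The score and the current velocity are
\[
s=\nabla\log\rho,\qquad v=b-\tfrac12\Sigma s .
\]

\begin{assumption}\label{ass}
The functions $A$, $b$, and $s$ are smooth and bounded, with bounded derivatives of every order.
\end{assumption}

The condition on $s$ only needs to be checked at time zero (Lemma~\ref{lem:reg}). Norms are Euclidean, and derivatives are measured in operator norm. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $T$, $m$, and the bounds in Assumption~\ref{ass}.

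Write $\Psi_{t',t}$ for the flow of $v$ from time $t'$ to time $t$. Since $\partial_t\rho+\nabla\cdot(\rho v)=0$, it maps $\rho(t')$ to $\rho(t)$. We also use the Stratonovich identity on which FTM rests \cite{ftm}: for $\phi$ bounded with bounded first and second derivatives,
\begin{equation}\label{strat}
\E\int_0^T\phi(t,X(t))\circ\dd X(t)=\int_0^T\!\!\int\langle\phi,v\rangle\rho\,\dd x\,\dd t .
\end{equation}

\paragraph{Problem formulation}
A surrogate is an ODE
\begin{equation}\label{ode}
\tfrac{\dd}{\dd t}\hat x(t)=u(t,\hat x(t))
\end{equation}
on $\R^d$ with a continuous, nonrandom field $u$ that is Lipschitz in $x$. It is \emph{marginally consistent} if $\hat x(0)\sim\rho(0)$ implies $\hat x(t)\sim\rho(t)$ for all $t$. For a coupling of $X$ and $\hat x$, put
\[
D=\sup_{t\le T}|X(t)-\hat x(t)| .
\]
The path error is the infimum of $(\E D^2)^{1/2}$ over couplings, that is, the $W_2$ distance on path space. Let $\mathcal E(L)$ be the infimum of the path error over marginally consistent $L$-Lipschitz fields, with both processes started from $\rho(0)$. Our goal is to determine $\mathcal E(L)$.

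\section{Matching the path law}

\subsection{From first-order transport to entire trajectories}

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and let Assumption~\ref{ass} hold. For every sufficiently large $L$ there is a smooth bounded field $u$ with $\|\nabla u\|_\infty\le L$ and the following properties, where
\[
r_L=CL^{-1/2}(\log L)^{5/2}.
\]
\begin{enumerate}
\item[(i)] \emph{Marginals.} The field $u$ is marginally consistent.
\item[(ii)] \emph{Path law.} Let $q>0$ be any $C^1$ probability density with $\|\nabla\log q\|_\infty\le L$, for example $q=\rho(0)$. The solutions of \eqref{sde} and \eqref{ode} with initial density $q$ can be coupled so that
\[
(\E D^2)^{1/2}\le r_L,\qquad \Prob(D>r_L)\le 1/L .
\]
\item[(iii)] \emph{Currents.} For the initial density $\rho(0)$ and every $\phi$ as in \eqref{strat},
\[
\Big|\E\int_0^T\phi(t,X)\circ\dd X-\E\int_0^T\langle\phi(t,\hat x),\dd\hat x\rangle\Big|\le C\|\phi\|_{C^2}\frac{(\log L)^6}{L}.
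\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold and let $A\not\equiv0$. There is $c>0$ such that, for all sufficiently large $L$, every $L$-Lipschitz surrogate has path error at least $cL^{-1/2}(\log L)^{1/2}$. This holds for all initial laws, with or without marginal consistency. If $d=1$, then $v$ is the only marginally consistent field, and $\inf_L\mathcal E(L)>0$.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. For $d\ge2$ and nonzero noise, the two theorems give
\begin{equation}\label{price}
c\sqrt{\frac{\log L}{L}}\;\le\;\mathcal E(L)\;\le\;C(\log L)^2\sqrt{\frac{\log L}{L}} .
\end{equation}
The left side is also the order of the uniform error of the interpolated Euler--Maruyama scheme with step $1/L$ \cite{muller}. Up to logarithms, a deterministic flow with time scale $1/L$ is thus as accurate as a scheme that draws fresh noise on that scale. The error in (iii) cannot vanish for all $\phi$, because \eqref{strat} would then force $u=v$.

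\subsection{Shears that restore the noise}\label{sec:kicks}

\paragraph{Scales and directions}
Let $N$ be a large multiple of $2m$, and set
\[
h=T/N,\qquad t_k=kh,\qquad \eps=\sqrt h,\qquad \ell=\eps^{22}.
\]
For even $k$, let $\iota_k$ run cyclically through the standard basis of $\R^m$. For odd $k$, let $\iota_k=0$. Define
\[
\alpha_k=2\sqrt m\,\eps A(t_k)\iota_k,\qquad a_k=|\alpha_k|+\eps^3,\qquad 0\le k\le N.
\]
For even $k$, choose a unit vector $e_k$ with $\alpha_k=|\alpha_k|e_k$. For odd $k$, choose a unit vector with $|\langle e_k,e_{k\pm1}\rangle|\le1/\sqrt2$. Such a vector exists because $d\ge2$: take it orthogonal to the longer of $e_{k-1}\pm e_{k+1}$. The odd steps only serve to keep consecutive directions transverse.

Let $n_k$ be the normalized component of $e_{k-1}$ orthogonal to $e_k$, and let $n_0$ be any unit vector orthogonal to $e_0$. Then
\begin{equation}\label{transverse}
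\langle n_k,e_k\rangle=0,\qquad\langle n_{k+1},e_k\rangle\ge1/\sqrt2 .
\end{equation}

\paragraph{Kicks}
With the phase $\theta=\langle n_k,x\rangle/\ell$ and $s=s(t_k,x)$, put
\begin{equation}\label{kick}
w_k(x)=a_k\cos\theta\;e_k+a_k\ell\sin\theta\,\big(\langle s,n_k\rangle e_k-\langle s,e_k\rangle n_k\big).
\end{equation}
The \emph{kick} $\kappa_k$ is the time-one map of $w_k$. We alternate kicks with the FTM flow:
\begin{equation}\label{iter}
x_{k+1}=\Psi_{t_k,t_{k+1}}(\kappa_k(x_k)).
\end{equation}
The next statement does not require $s$ to be a score.

\begin{proposition}\label{prop:noise}
Let $A$, $v$, and $s$ be smooth and bounded with bounded derivatives of every order, and put $b=v+\frac12\Sigma s$. Let $N$ be large, and let $x_0$ have a $C^1$ density $q>0$ with $\|\nabla\log q\|_\infty\le\eps^{-19}$. Then \eqref{iter} can be coupled with the solution of \eqref{sde} started from $q$ so that $|X(0)-x_0|\le\eps$ and, with probability at least $1-C\eps^4$,
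\[
\max_{k<N}\ \sup_{t_k\le t\le t_{k+1}}|X(t)-x_k|\le C\eps\log(1/\eps).
\]
\end{proposition}

The proof is in Appendix~\ref{app:noise}. The first term of \eqref{kick} supplies the noise. The second is tiny, but it shifts the phase by $O(\eps)$. Its mean effect accumulates to the drift $\frac12\Sigma s$.

\subsection{Strong shears at logarithmic cost}\label{sec:reroute}

Fix $k$ and write $\rho=\rho(t_k)$. Use orthonormal coordinates $(y_1,y_2,z)$, with $y_1=\langle e_k,x\rangle$, $y_2=\langle n_k,x\rangle$, and $z\in\R^{d-2}$. Let $\nabla^\perp H=(\partial_2H,-\partial_1H,0)$. A \emph{stirring} is a smooth field
\[
g(\tau,\cdot)=\rho^{-1}\nabla^\perp H(\tau,\cdot),\qquad\tau\in[0,1].
\]
Its flow preserves $\rho$ and $z$. We call $H$ its stream function, the time-one map its \emph{end map}, and $\sup_\tau\|\nabla g(\tau)\|_\infty$ its \emph{cost}.

When $s$ is the score, the kick field is a stirring:
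\begin{equation}\label{stream}
w_k=\rho^{-1}\nabla^\perp\big(a_k\ell\rho\sin(y_2/\ell)\big).
\end{equation}
Its cost is of order $a_k/\ell$, a large power of $1/\eps$. The same end map can be reached far more cheaply.

\begin{proposition}\label{prop:reroute}
For large $N$, each $\kappa_k$ is the end map of a stirring $g_k$ that vanishes near $\tau=0$ and $\tau=1$ and satisfies the following.
\begin{enumerate}
\item[(a)] Its cost is at most $C\log^3(1/\eps)$.
\item[(b)] It consists of at most $C$ consecutive stages. During each stage, its stream function is supported in a fixed union of disjoint cylinders of the form $\{|y-y^*|\le C\eps\}$, where $y=(y_1,y_2)$.
\item[(c)] Its time integral satisfies $\|\int_0^1g_k(\tau)\,\dd\tau\|_\infty\le\eps^{10}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:reroute}. The field of Theorem~\ref{thm:upper} runs these stirrings in the frame moving with the FTM flow:
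\begin{equation}\label{field}
u(t)=v(t)+h^{-1}(\Psi_{t_k,t})_*\,g_k\big((t-t_k)/h\big),\qquad t_k\le t\le t_{k+1}.
\end{equation}
Here $\Psi_*g=(\nabla\Psi\,g)\circ\Psi^{-1}$.

\subsection{Path statistics, forecasts, and learned fields}

\paragraph{Correlations and hitting times}
By Theorem~\ref{thm:upper}(ii), the expectation of every $1$-Lipschitz path functional is matched to within $r_L$. This covers multi-time correlations of bounded Lipschitz observables and running maxima. For a closed set $\Gamma$, let $\tau_\Gamma$ be its hitting time and $\Gamma^+$ its closed $r_L$-neighborhood. Then
\[
\Prob(\tau_\Gamma(\hat x)\le t)\le\Prob(\tau_{\Gamma^+}(X)\le t)+1/L,\qquad t\le T,
\]
and the same inequality holds with $X$ and $\hat x$ exchanged.

\paragraph{Forecasts from other initial laws}
The current velocity is tied to the initial density $\rho(0)$, whereas (ii) is uniform in $q$. The convolution of any probability measure with the kernel proportional to $\exp(-\sqrt{1+L^2|x|^2})$ is an admissible $q$. In particular, perturbing a single initial state by this kernel and integrating \eqref{ode} approximates the law of the diffusion started at that state.

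\paragraph{Errors in the current and the score}
Suppose that \eqref{iter} uses estimates $v_{\rm est}$ and $s_{\rm est}$ with the same smoothness bounds, and that $\|v_{\rm est}+\frac12\Sigma s_{\rm est}-b\|_\infty\le\delta$. Apply Proposition~\ref{prop:noise} to the estimates and compare the two SDEs under the same noise. The error increases by at most $Te^{T\|\nabla b\|_\infty}\delta$. These errors are therefore not amplified by the stretching of the shears.

\section{Conclusions and limitations}

The gauge freedom of marginally consistent flows is large enough to contain the noise of a diffusion. By \eqref{price}, reproducing the path law to accuracy $r$ requires a Lipschitz constant of order $r^{-2}$, and this order suffices, up to logarithms. The marginals remain exact, and the error in the currents is of higher order.

\emph{Limitations} \textit{(i)} The theorems describe what exact deterministic flows can represent. They give no training procedure for the optimal field and do not treat time discretization or finite precision. \textit{(ii)} Assumption~\ref{ass} excludes unbounded drifts and reference densities with Gaussian tails. Its bounds need not be uniform over discretizations of a stochastic PDE. \textit{(iii)} The field depends on time even when the diffusion is stationary. The optimal rate for autonomous fields remains open, as does the exact power of the logarithm in \eqref{price}.

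\appendix
\section{Proofs}

Throughout, $\eps$ is sufficiently small.

\subsection{Regularity of the score}

\begin{lemma}\label{lem:reg}
If $A$, $b$, and $\nabla\log\rho(0)$ are smooth and bounded with bounded derivatives of every order, then Assumption~\ref{ass} holds.
\end{lemma}

\begin{proof}
Let $\Xi_t$ be the random solution map of \eqref{sde}. The noise is additive, so it does not appear in the variational equations. Hence the spatial derivatives of positive order of $\Xi_t$ and $\Xi_t^{-1}$ have deterministic bounds. We have
\[
\rho(t)=\E\, e^{\Theta_t},\qquad\Theta_t=\log\rho(0)\circ\Xi_t^{-1}+\log\det\nabla\Xi_t^{-1},
\]
and the derivatives of $\Theta_t$ of positive order also have deterministic bounds. Thus $|\nabla^j\rho|\le C_j\rho$ for every $j$, which bounds $s$ and its spatial derivatives. The Fokker--Planck equation then bounds the time derivatives.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

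\paragraph{Step 1: One kick}
Drop the index $k$ and note that $\eps^3\le a\le C\eps$. Along the flow of \eqref{kick},
\[
\dot x=a\cos\theta\,e+a\ell\sin\theta\,\big(\langle s,n\rangle e-\langle s,e\rangle n\big),\qquad
\dot\theta=-a\langle s,e\rangle\sin\theta .
\]
Regard this as a system on $\R^d\times\R$ with unrelated initial values $(x,\theta)$. Let $F(x,\theta)$ be its first component at time one, so that $\kappa(x)=F(x,\langle n,x\rangle/\ell)$.

The right side of the system and its derivatives are $O(a)$. Hence the first and second derivatives of $F$ are bounded, and for $\tau\le1$,
\[
\theta(\tau)=\theta-\tau a\langle s(x),e\rangle\sin\theta+O(a^2),\qquad\partial_\theta\theta(\tau)=1+O(a).
\]
Also $\sin\theta(\tau)=(1+O(a))\sin\theta$, because $\sin\theta(\tau)$ solves a linear equation with coefficient $O(a)$. Integrating the equation for $x$ and its $\theta$-derivative gives
\begin{align}
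F(x,\theta)&=x+a\cos\theta\,e+\tfrac12a^2\sin^2\theta\,\langle s(x),e\rangle e+O(\eps^3),\label{expand}\\
\partial_\theta F(x,\theta)&=-a\sin\theta\,(1+O(\eps))\,e+O(a\ell).\label{twist}
\end{align}
The FTM step $\Psi=\Psi_{t_k,t_{k+1}}$ satisfies
\begin{equation}\label{psi}
\Psi(x)=x+hv(t_k,x)+O(h^2),\qquad\nabla\Psi=I+O(h),\qquad\nabla^2\Psi=O(h).
\end{equation}

\paragraph{Step 2: Standard pairs}
Put $\Lambda=\eps^{-19}$. A \emph{standard pair at step $k$} consists of a $C^2$ curve $\gamma$ and a probability density $p$, both defined on a period interval $I=[2\pi\ell j,2\pi\ell(j+1))$ with $j\in\Z$, such that
\[
\langle n_k,\gamma(r)\rangle=r,\qquad|\gamma'|\le2,\qquad|\gamma''|\le\Lambda,\qquad|(\log p)'|\le\Lambda .
\]
It represents the law of $\gamma(r)$ for $r\sim p$. Since $\Lambda\ell=\eps^3$, the phase is nearly uniform:
\begin{equation}\label{flat}
|I|\,p=1+O(\eps^3).
\end{equation}

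Let $c=\Psi\circ\kappa_k\circ\gamma$ and $Y=\langle n_{k+1},c\rangle$. With $\theta=r/\ell$, Step~1 yields
\[
c'=-(a_k/\ell)\sin\theta\,\big(e_k+O(\eps)\big)+O(1),\qquad|c''|\le C\ell^{-2}=C\eps^{-44}.
\]
The set $\{|\sin\theta|\ge\eps^6\}$ consists of two subintervals of $I$. On them, $(a_k/\ell)|\sin\theta|\ge\eps^{-13}$, so \eqref{transverse} gives
\begin{equation}\label{stretch}
|Y'|\ge\tfrac12\eps^{-13},\qquad|c'|\le2|Y'|,\qquad|c''|/|Y'|^2\le C\eps^{-18}.
\end{equation}
Cut these two intervals at the preimages of $2\pi\ell\Z$ under $Y$. Keep each piece that $Y$ maps onto a full period interval, and discard the rest of $I$.

On a kept piece, the image law is represented by $\tilde\gamma=c\circ Y^{-1}$ and $\tilde p\propto(p/|Y'|)\circ Y^{-1}$. By \eqref{stretch},
\[
|\tilde\gamma'|\le2,\qquad|\tilde\gamma''|\le\frac{3|c''|}{|Y'|^2}\le\Lambda,\qquad
|(\log\tilde p)'|\le\frac{\Lambda}{|Y'|}+\frac{|c''|}{|Y'|^2}\le\Lambda .
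\]
So the image is a standard pair at step $k+1$. Every piece has length at most $2\eps^{13}|I|$. The discarded set consists of $\{|\sin\theta|<\eps^6\}$ and at most four end pieces. By \eqref{flat}, it has probability $O(\eps^6)$.

\paragraph{Step 3: Independent phases}
Disintegrate $q$ along the lines parallel to $n_0$, and cut each line into period intervals. Let $\mathcal F_0$ record the segment containing $x_0$. Given $\mathcal F_0$, the law of $x_0$ is a standard pair. Using independent randomness, draw $X(0)$ from this same conditional law. Then $X(0)\sim q$ and $|X(0)-x_0|\le2\pi\ell$.

Apply Step~2 repeatedly. Let $\mathcal F_{k+1}$ record, in addition to $\mathcal F_k$, the kept or discarded subinterval containing the parameter of $x_k$. Call the orbit \emph{alive} until it first enters a discarded interval. While it is alive, the law of $x_k$ given $\mathcal F_k$ is a standard pair. The probability that it survives all $N=T\eps^{-2}$ steps is at least $1-C\eps^4$.

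Take further independent uniform variables $V_k$ on $[0,1]$, and set
\[
\mathcal G_k=\mathcal F_k\vee\sigma(X(0),V_0,\dots,V_{k-1}).
\]
Conditioning on $\mathcal G_k$ in place of $\mathcal F_k$ does not change the law of $x_k$. If the orbit is alive at step $k$, let $Q$ be the distribution function of its pair, and let $r_\pm$ be the endpoints of the subinterval recorded by $\mathcal F_{k+1}$. Define
\[
\vartheta_k=2\pi\big[Q(r_-)+V_k\big(Q(r_+)-Q(r_-)\big)\big].
\]
Otherwise put $\vartheta_k=2\pi V_k$. In both cases $\vartheta_k$ is $\mathcal G_{k+1}$-measurable and is uniform on $[0,2\pi]$ given $\mathcal G_k$. Hence the $\vartheta_k$ are independent, uniform, and independent of $X(0)$.

On survival, \eqref{flat} and the bound on the length of a piece show that $\vartheta_k$ equals the true phase $\langle n_k,x_k\rangle/\ell$ modulo $2\pi$, up to $O(\eps^3)$. Let $\bar x_k$ be the initial point of the current curve, with $\bar x_k=0$ once the orbit is discarded. This point is $\mathcal G_k$-measurable, and $|x_k-\bar x_k|\le4\pi\ell$ on survival.

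\paragraph{Step 4: Comparison with the SDE}
Since $a_ke_k=\alpha_k+O(\eps^3)$, equations \eqref{expand} and \eqref{psi} give, on survival,
\[
x_{k+1}=x_k+hv(t_k,x_k)+\alpha_k\cos\vartheta_k+\tfrac14(1-\cos2\vartheta_k)\,\alpha_k\alpha_k^\top s(t_k,\bar x_k)+O(\eps^3).
\]
During a cycle of $2m$ steps the state moves by $O(\eps)$, and the matrices $\frac14\alpha_k\alpha_k^\top$ sum to $2mh\cdot\frac12\Sigma+O(h^2)$. As $b=v+\frac12\Sigma s$, summation gives
\begin{equation}\label{summed}
x_k=x_0+h\sum_{j<k}b(t_j,x_j)+\sum_{j<k}A(t_j)(\Delta S_j+\Delta M_j)+O(\eps).
\end{equation}
Here $S$ and $M$ are $\R^m$-valued processes, started at zero, with increments
\[
\Delta S_j=2\sqrt m\,\eps\cos\vartheta_j\;\iota_j,\qquad
\Delta M_j=-mh\cos(2\vartheta_j)\,\iota_j\iota_j^\top A(t_j)^\top s(t_j,\bar x_j).
\]
Both are defined whether or not the orbit survives. Put $\omega=\eps\log(1/\eps)$. The process $M$ is a $(\mathcal G_k)$-martingale with increments $O(h)$. The Azuma--Hoeffding inequality gives $\max_k|M_k|\le C\omega$ outside an event of probability $C\eps^4$.

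For $S$ we use the Koml\'os--Major--Tusn\'ady theorem \cite[Theorem~1]{kmt}. It states that the partial sums of $n$ i.i.d.\ bounded variables with mean zero and variance one can be coupled with standard Gaussian partial sums so that their maximal difference exceeds $C\log n+\lambda$ with probability at most $Ce^{-\lambda/C}$. The constant depends only on the common law.

The coordinates of $S$ are independent walks, each taking one step of variance $2mh$ per cycle. Apply the theorem to each coordinate and interpolate with independent Brownian bridges. This produces a Wiener process $W$, built from $(\vartheta_k)$ and fresh randomness, and therefore independent of $X(0)$. Outside an event of probability $C\eps^4$,
\[
\max_k|S_k-W(t_k)|+\sup_{|t-t'|\le2mh}|W(t)-W(t')|\le C\omega .
\]

Solve \eqref{sde} with this $W$ and $X(0)$, and work outside all the exceptional events. For $t\in[t_j,t_{j+1}]$, integration by parts gives
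\[
\int_{t_j}^tA\,\dd W=A(t_j)\big(W(t)-W(t_j)\big)+O(h\omega).
\]
Thus $X$ oscillates by $O(\omega)$ during a step. Since $A$ is Lipschitz, summation by parts shows that the noise sum in \eqref{summed} equals $\int_0^{t_k}A\,\dd W+O(\omega)$. Consequently,
\[
|x_k-X(t_k)|\le C\omega+h\|\nabla b\|_\infty\sum_{j<k}|x_j-X(t_j)| .
\]
The discrete Gr\"onwall inequality completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:reroute}}\label{app:reroute}

We use three rules for stirrings.
\begin{itemize}
\item Reversing a stirring inverts its end map and keeps its cost.
\item Stirrings can be concatenated at the sum of their costs, by allotting time in proportion to cost.
\item Stirrings with disjoint supports can run simultaneously at the supremum of their costs.
\end{itemize}
A change of time makes a stirring vanish near $\tau=0,1$ and at most doubles its cost. We do this once for each elementary stirring below, so that all concatenations are smooth. Changes of time leave $\int g\,\dd\tau$ unchanged.

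The next two lemmas concern the weight $\rho\equiv1$, and their constants are absolute.

\begin{lemma}[Unstacking]\label{lem:unstack}
Let $J\ge1$ and $0<\eta<1/8$. There is a planar stirring, supported in $[-51,51]^2$ and of cost at most $CJ/\eta$, whose end map $G$ has the following property. If a closed interval $I\subset[0,1]$ satisfies
\begin{equation}\label{good}
\operatorname{dist}(I,4^{-j-1}\Z)\ge\eta4^{-j}\qquad\text{for }0\le j<J,
\end{equation}
then $G$ is affine on $[0,1]\times I$, with linear part $\operatorname{diag}(2^{-J},2^J)$.
\end{lemma}

\begin{proof}
The \emph{room} of generation zero is the square of side $100$ concentric with $[0,1]^2$. The rooms of generation $j+1$ are the quadrants of those of generation $j$. The \emph{core} of a room is the concentric square with one hundredth of its side.

We first construct one move. Divide the core $[0,1]^2$ into the slabs
\[
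P_i=[0,1]\times[i/4,(i+1)/4],\qquad i=0,1,2,3.
\]
Trim each slab by removing a layer of height $\eta$ at its top and bottom. Choose a smooth $\psi(y_2)$ with $\psi(0)=0$, $0\le\psi'\le6$, $|\psi''|\le C/\eta$, and $\psi'=2i$ on the $i$th trimmed slab. Multiply it by a fixed cutoff, supported inside the room and equal to one near $[0,7]\times[0,1]$. This stream function translates the $i$th trimmed slab by $(2i,0)$ at cost $C/\eta$.

The four closed rectangles $P_i+(2i,0)$ are disjoint and do not depend on $\eta$. Deform each about its center into a square of side $1/2$, through diagonal maps of determinant one. Then translate these squares, one at a time and without collisions, onto the four cores of generation one. Each motion is generated by a quadratic stream function, which we cut off near the moving rectangle. This has an absolute cost. The whole move takes place inside the room. On each trimmed slab, it agrees with the affine map from $P_i$ onto a new core with linear part $\operatorname{diag}(1/2,2)$.

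For $j=0,\dots,J-1$ in turn, perform a rescaled copy of this move in all rooms of generation $j$ at once. Isotropic rescaling does not change the cost, so the total is $CJ/\eta$. Condition \eqref{good} says that, at every generation, the current image of $[0,1]\times I$ lies in a trimmed slab. The claim follows by induction.
\end{proof}

The map $G$ is not affine on the layers that meet the trimmed gaps. Shifted copies of $G$ take care of them.

\begin{lemma}[A stack of thin layers]\label{lem:stack}
Let $K\ge64$ and $B\ge1$, and let $I_\nu\subset[0,1/2]$ be disjoint closed intervals of length $1/K$. Let $H(\tau,y_1,y_2,z)$ be smooth and vanish unless $(y_1,y_2)\in[0,1]\times\bigcup_\nu I_\nu$. Assume that each spatial derivative of $H$ of order at most two is bounded by $BK^{j_2-1}$, where $j_2$ counts the differentiations in $y_2$. Then the end map of $\nabla^\perp H$ is also the end map of a stirring $g$, with stream function supported in $[-60,60]^2\times\R^{d-2}$, such that
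\[
\operatorname{cost}(g)\le CB\log^3K,\qquad\Big\|\int_0^1g\,\dd\tau\Big\|_\infty\le CBK^{-1/2}\log K .
\]
\end{lemma}

\begin{proof}
Let $J$ be the largest integer with $4^{J+2}\le K$, and put $\eta=1/(32J)$. For $\zeta$ uniform on $[0,1/4]$, the probability that $I_\nu+\zeta$ violates \eqref{good} is at most
\[
\sum_{j<J}4^{j+1}\big(K^{-1}+2\eta4^{-j}\big)\le\tfrac1{12}+\tfrac14<\tfrac12 .
\]
For any collection of layers, some shift $\zeta$ therefore works for at least half of them. Removing those layers and repeating divides all layers into at most $\lceil\log_2K\rceil$ groups, each with a common shift. The layers are disjoint, so the end map of $H$ is the product of the end maps of the groups.

Fix a group, and let $H'$ be the part of $H$ supported on it. Let $G$ be the map of Lemma~\ref{lem:unstack}, shifted by $-\zeta$ in $y_2$ and acting trivially on $z$. Since $G$ preserves planar area, the end maps satisfy
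\[
\operatorname{End}(H')=G^{-1}\circ\operatorname{End}(H'\circ G^{-1})\circ G .
\]
On each layer of the group, $G$ is affine with linear part $\operatorname{diag}(2^{-J},2^J)$, and $2^J$ is comparable to $K^{1/2}$. A derivative of $H'\circ G^{-1}$ of order at most two, with $j_1$ differentiations in $y_1$ and $j_2$ in $y_2$, is therefore bounded by
\[
B\,2^{J(j_1-j_2)}K^{j_2-1}\le CBK^{(j_1+j_2)/2-1}.
\]
So the middle stirring has cost at most $CB$ and speed at most $CBK^{-1/2}$. The stirring for $G$ and its reversal each cost at most $CJ^2$, and their time integrals cancel. Summing over the groups proves both bounds.
\end{proof}

It remains to reduce a kick to such stacks. We return to the weight $\rho=\rho(t_k)$.

\paragraph{Cutting the kick into layers}
Use the stretched coordinates $\xi=(y_1/\eps,y_2/\ell,z/\eps)$. In them, the field with stream function $\eps\ell\rho f$ reads
\begin{equation}\label{stretched}
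\nabla_\xi^\perp f+f\,\nabla_\xi^\perp\log\rho .
\end{equation}
By \eqref{stream}, the kick corresponds to $f=(a_k/\eps)\sin\xi_2$. This function and $\nabla_\xi\log\rho$ have derivatives of every order bounded uniformly in $\eps$.

Let $(\chi_\nu)_{\nu\in\Z^2}$ be a smooth partition of unity in $(\xi_1,\xi_2)$, formed by the integer translates of one function supported in $[-1,1]^2$. Replace $f$ in \eqref{stretched} by $f\sum_{\nu\in E}\chi_\nu$. The resulting field has bounded derivatives and speed at most $c_0$, uniformly in $\eps$ and $E\subset\Z^2$.

Fix an integer $P>2c_0+2$, and list the residue classes of $\Z^2$ modulo $P$ as $E_1,\dots,E_{P^2}$. Let $\varphi_i^\tau$ be the flow for $E=E_1\cup\dots\cup E_i$, with $\varphi_0^\tau=\mathrm{id}$. Then
\[
\kappa_k=\beta_1^1\circ\dots\circ\beta_{P^2}^1,\qquad\beta_i^\tau=(\varphi_{i-1}^\tau)^{-1}\circ\varphi_i^\tau .
\]
The generator of $\beta_i^\tau$ is the pullback under $\varphi_{i-1}^\tau$ of the field for $E_i$. The map $\varphi_{i-1}^\tau$ preserves each plane $z=\mathrm{const}$ and the area form $\rho\,\dd y_1\wedge\dd y_2$ on it. Hence this generator is a stirring with stream function
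\[
\sum_{\nu\in E_i}H_\nu,\qquad H_\nu(\tau)=\eps\ell\,(\rho f\chi_\nu)\circ\varphi_{i-1}^\tau .
\]
In the variables $(\xi_1,\xi_2)$, the function $H_\nu$ is supported in $\nu+[-c_0-1,c_0+1]^2$. These squares are disjoint for $\nu\in E_i$. In the original coordinates they are layers of width $(2c_0+2)\eps$ and height $(2c_0+2)\ell$.

\paragraph{Flattening the density on a stack}
Fix $i$. Group the layers $\nu\in E_i$ into \emph{stacks} according to the label $\mu=(\nu_1,\lfloor\nu_2\ell/\eps\rfloor)$. A stack lies within planar distance $C\eps$ of $y^*=\eps\mu$, and its layers have disjoint $y_2$-intervals. Put $\rho^*(z)=\rho(y^*,z)$ and introduce the chart
\[
\tilde y_1=\frac14+\frac1{C_0\eps}\int_{y_1^*}^{y_1}\frac{\rho(r,y_2,z)}{\rho^*(z)}\,\dd r,\qquad
\tilde y_2=\frac14+\frac{y_2-y_2^*}{C_0\eps},\qquad\tilde z=\frac z{C_0\eps}.
\]
On any cylinder of radius $O(\eps)$ about $y^*$, the ratio $\rho/\rho^*$ equals $1+O(\eps)$ and has bounded derivatives. Apart from an isotropic dilation, the chart therefore has derivative $I+O(\eps)$ and bounded second derivatives there. Choose the constant $C_0$ so that the stack lies over $[0,1/2]^2$. The preimage of $[-60,60]^2\times\R^{d-2}$ then lies in a cylinder of radius $C_1\eps$ about $y^*$.

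In the chart, the area form is $\rho^*C_0^2\eps^2\,\dd\tilde y_1\wedge\dd\tilde y_2$. The stack thus becomes a stirring for the weight one, with stream function
\[
\frac{\ell}{C_0^2\eps}\sum_{\nu\text{ in the stack}}\big((\rho/\rho^*)f\chi_\nu\big)\circ\varphi_{i-1}^\tau .
\]
The sum has bounded $\xi$-derivatives up to order two. The coordinate $\xi_2$ is affine in $\tilde y_2$ with slope $C_0\eps/\ell$. The other components of $\xi$ have bounded first and second derivatives in the chart. So Lemma~\ref{lem:stack} applies with
\[
K=\frac{C_0\eps}{(2c_0+2)\ell}\asymp\eps^{-21},\qquad B\le C.
\]

Transport the resulting stirring back. The dilation does not affect its cost. The rest of the chart changes the cost by a bounded factor, because the speed is at most $C\eps$ times the cost. We obtain a stirring for the weight $\rho$ with the same end map as the stack, supported in the cylinder of radius $C_1\eps$. Its cost is at most $C\log^3(1/\eps)$, and its time integral is $O(\eps^{23/2}\log(1/\eps))$.

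\paragraph{Scheduling}
The end maps of the stacks belonging to $E_i$ have disjoint supports, so they commute, and their product is $\beta_i^1$. Sort the stacks by their labels $\mu$ modulo a fixed integer larger than $2C_1$. Within each class the cylinders are disjoint, and we run the new stirrings simultaneously. Each class forms one stage. Concatenating the stages for $i=P^2,\dots,1$ gives the end map $\kappa_k$ with a bounded number of stages. This proves (a)--(c).\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Define $u$ by \eqref{field}. It is smooth, since each $g_k$ vanishes near $\tau=0,1$. Properties (a) and (b) give $\|g_k\|_\infty\le C\eps\log^3(1/\eps)$. Hence $u$ is bounded and
\[
\|\nabla u\|_\infty\le C+Ch^{-1}\max_k\big(\|g_k\|_\infty+\|\nabla g_k\|_\infty\big)\le C_*\eps^{-2}\log^3(1/\eps).
\]
Take the largest multiple $N$ of $2m$ for which the right side is at most $L$. Then
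\[
\eps\asymp L^{-1/2}(\log L)^{3/2}.
\]

\emph{(i)} Let $G_k^\tau$ be the flow of $g_k$. By the chain rule, the flow of $u$ from $t_k$ to $t\le t_{k+1}$ is $\Psi_{t_k,t}\circ G_k^{(t-t_k)/h}$. The inner map preserves $\rho(t_k)$, and the outer map sends it to $\rho(t)$.

\emph{(ii)} Since $G_k^1=\kappa_k$, the points $x_k=\hat x(t_k)$ obey \eqref{iter} exactly. By (b), $|\hat x(t)-x_k|\le C\eps$ on $[t_k,t_{k+1}]$. As $L\le\eps^{-19}$, Proposition~\ref{prop:noise} gives $D\le C\eps\log(1/\eps)$ outside an event $\mathcal B$ of probability at most $C\eps^4\le1/L$. We always have
\[
D\le C/\eps+\sup_t|X(t)-X(0)|,
\]
and the last term has a bounded fourth moment. Therefore
\[
\E[D^2\mathbf 1_{\mathcal B}]\le C\eps^{-2}\Prob(\mathcal B)+C\,\Prob(\mathcal B)^{1/2}\le C\eps^2 .
\]
Both claims follow from $\eps\log(1/\eps)\le CL^{-1/2}(\log L)^{5/2}$.

\emph{(iii)} By (i) and \eqref{strat}, the error is the absolute value of $\int_0^T\!\int\langle\phi,u-v\rangle\rho\,\dd x\,\dd t$. After a change of variables, step $k$ contributes
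\[
\int_0^1\!\!\int\langle\phi_\tau,g_k(\tau)\rangle\,\rho(t_k)\,\dd x\,\dd\tau,\qquad
\phi_\tau=(\nabla\Psi_{t_k,t})^\top\phi(t,\Psi_{t_k,t}),\quad t=t_k+\tau h .
\]
By (c), the contribution of $\phi_0$ is at most $\eps^{10}\|\phi\|_\infty$. The remainder satisfies $\|\nabla(\phi_\tau-\phi_0)\|_\infty\le Ch\|\phi\|_{C^2}$.

On each planar cross-section of a cylinder in (b), the field $\rho(t_k)g_k=\nabla^\perp H$ has integral zero. We may thus subtract from $\phi_\tau-\phi_0$ its value at the center of the cross-section. The remainder then contributes at most $C\eps h\|\phi\|_{C^2}\|g_k\|_\infty$. Summing over the steps gives
\[
C\|\phi\|_{C^2}\,\eps^2\log^3(1/\eps)\le C\|\phi\|_{C^2}L^{-1}(\log L)^6,
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

There are a unit vector $n$, a number $\sigma>0$, and a time interval of length $T_0>0$ on which $|A(t)^\top n|\ge\sigma$. In that interval choose $\lfloor LT_0\rfloor$ consecutive subintervals $[t_k,t_{k+1}]$ of length $1/L$. Let $\Phi_k$ be the flow map of the surrogate over the $k$th one. It is deterministic, and its Lipschitz constant is at most $\exp(1)<3$. Under any coupling,
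\[
R_k:=|X(t_{k+1})-\Phi_k(X(t_k))|\le|X(t_{k+1})-\hat x(t_{k+1})|+3|\hat x(t_k)-X(t_k)|\le4D .
\]

The variables $R_k$ depend only on $X$, so their joint law does not depend on the coupling. Given the past of \eqref{sde} up to $t_k$, the quantity $\langle n,X(t_{k+1})-\Phi_k(X(t_k))\rangle$ is the sum of a known number, a centered Gaussian of variance at least $\sigma^2/L$, and an error of size at most $\|b\|_\infty/L$. Shifting a centered Gaussian cannot increase the probability of a symmetric interval. Hence, with $Z$ standard normal and $L$ large,
\[
\Prob\Big(R_k\le\tfrac\sigma2\sqrt{(\log L)/L}\ \Big|\ \text{past}\Big)\le\Prob\big(|Z|\le\sqrt{\log L}\big)\le1-L^{-2/3}.
\]
The probability that this event occurs for every $k$ is at most $(1-L^{-2/3})^{\lfloor LT_0\rfloor}$, which tends to zero. So $D\ge\frac\sigma8\sqrt{(\log L)/L}$ with probability at least $1/2$ for large $L$. This proves the lower bound.

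If $d=1$, the flow map of a Lipschitz field is increasing. There is only one increasing map from the positive density $\rho(0)$ to the positive density $\rho(t)$. Marginal consistency therefore forces the flow to be $\Psi_{0,t}$, and so $u=v$. Its path error is positive, by the lower bound for one fixed large $L$.\qed

\end{document}
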